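# Translating Knowledge Bases without Merging Models, under Worst-Case Circuit Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadoli, Donini, Liberatore, and Schaerf proved that every formalism in model-C has a poly-size, model-preserving reduction to every model-C-hard formalism. Such a reduction may send exponentially many models to a single one. We show that, under worst-case circuit lower bounds, it can be chosen one-to-one, with no further condition on the two formalisms.

If coNP ⊄ io-NP/poly, distinct models can be kept distinct for every class C of the polynomial hierarchy that contains coNP. For C = NP, all but an inverse-polynomial fraction of them can. If NP needs circuits of size $2^{n^{\varepsilon}}$ at all large lengths, all interpretations can be kept distinct for every such C that contains NP or coNP. Some hypothesis is unavoidable, since the conclusion fails when C ⊆ P/poly. The same results hold for theorem-preserving reductions.

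Under the second hypothesis, every NP-hard set is also hard under one-to-one, length-increasing P/poly reductions. This was previously obtained from one-way functions.

## 1. Introduction

One formalism for propositional knowledge representation (PKR) is at least as compact as another if it can express the same knowledge with polynomial overhead. Cadoli, Donini, Liberatore, and Schaerf (2000), henceforth CDLS, made this precise. A knowledge base $KB$ is replaced by a knowledge base $f(KB)$ of polynomial size. A small circuit $g_{KB}$ then sends models to models and non-models to non-models.

Nothing in this definition requires the circuit to keep different models apart.

**Example 1** *Each of $n$ courses must be taught either in the morning or in the afternoon. The $2^n$ timetables are the models of*

$$KB=\bigwedge_{i=1}^{n}(am_i\leftrightarrow\neg pm_i).$$

*Let $f(KB)$ be the one-letter formula $ok$, and let $g_{KB}$ assign to $ok$ the truth value of $KB$. This translation preserves models, but it turns all timetables into the same model.*

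Here the defect is easy to repair: add unconstrained letters to the target and copy the timetable into them. This repair depends on the syntax of the target. It is not available for an arbitrary formalism, or for an arbitrary fragment of a familiar one.

### 1.1 State of the Art

The main result of CDLS relates compactness to compilability. If $F_1$ is in model-C and $F_2$ is model-C-hard, then a model-preserving reduction from $F_1$ to $F_2$ exists (their Theorem 4). No such reduction leads from a hard formalism to a lower level unless the polynomial hierarchy collapses (their Theorem 5). Their Theorems 6 and 7 are the counterparts for sets of theorems.

Stricter translations have been studied for particular formalisms. Gogic, Kautz, Papadimitriou, and Selman (1995) require identical sets of models. Liberatore (2007) requires a bijection between the extensions of default theories.

For arbitrary formalisms, we meet a question that goes back to Berman and Hartmanis (1977): does many-one hardness imply one-to-one hardness? For NP and non-uniform reductions, Agrawal (2002) gave a positive answer assuming one-way permutations. Agrawal and Watanabe (2009) weakened the assumption to regular one-way functions. Both assumptions concern average-case hardness. From worst-case hypotheses, Gu, Hitchcock, and Pavan (2010) obtained reductions that are length-increasing but not necessarily one-to-one. These last two papers are the closest to ours.

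### 1.2 Goal

We want the compilability classes of two formalisms to guarantee that the models of $KB$ have a one-to-one copy among the models of $f(KB)$. We assume only worst-case hardness, in one of two forms. They are Hypotheses 2 and 3 of Gu et al.

**Hypothesis N** (coNP ⊄ io-NP/poly). Some language in coNP has, for every $c$, nondeterministic circuits of size $m^c$ at only finitely many lengths $m$.

**Hypothesis E.** For some $\varepsilon>0$, some language in NP needs circuits of size greater than $2^{m^\varepsilon}$ at all large lengths $m$.

If the polynomial hierarchy does not collapse, then coNP ⊄ NP/poly (Yap, 1983). Hypothesis N asks that this separation hold at all large lengths.

### 1.3 Results

Let $F_1$ be in model-C and let $F_2$ be model-C-hard. Table 1 shows where every circuit $g_{KB}$ can be made one-to-one (Theorems 2 and 3).

| C | Under N | Under E |
|---|---|---|
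| NP | all but an inverse-polynomial fraction of the models | all interpretations |
| coNP | all models | all interpretations |
| $\Delta_k^p,\Sigma_k^p,\Pi_k^p$ with $k\ge2$ | all interpretations | all interpretations |

Table 1: One-to-one versions of CDLS Theorem 4

If we assume only that the hierarchy does not collapse, the last two entries of column N hold for infinitely many sizes of $KB$. The same statements hold for CDLS Theorem 6, with formulae in place of interpretations.

Unlike CDLS Theorems 4 and 6, these results are conditional. An unconditional proof would show that NP ⊄ P/poly (Theorem 1).

We also give an unconditional strengthening of CDLS Theorem 6 for formalisms in which inference means truth in all models and foreign letters are unconstrained. There, a renaming and one fixed premise translate queries of every length (Theorem 4).

### 1.4 Outline

Section 2 fixes the notation. Section 3 recalls the compilability classes and identifies the kind of hardness we need. Section 4 defines the reductions, and Section 5 proves the main results. Section 6 applies them to complete formalisms and to hard sets. Section 7 discusses the origins of the techniques and what remains open.

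## 2. Notations and Assumptions

A formalism $F$ has a set of knowledge bases, together with a relation $M\models_F KB$, a relation $KB\vdash_F\varphi$, or both. Every knowledge base has at least one letter. An interpretation $M$ is a bit vector with one position for each letter of $KB$, and $\varphi$ is a propositional formula.

To treat both relations together, we call $M$ or $\varphi$ a *query*. We say that $KB$ *accepts* the query if the relation holds.

Circuits have fan-in two, and their size counts inputs, gates, and outputs. Strings of variable length are padded with $10\cdots0$, so different outputs of a circuit denote different queries. Logarithms are binary, $[r]=\{1,\dots,r\}$, and $Q_m=Q\cap\{0,1\}^m$.

The letter C denotes one of the classes P, $\Delta_k^p$, $\Sigma_k^p$, $\Pi_k^p$. Each is closed under union, intersection, and polynomial-time many-one reductions. Moreover, if $Q\in$ C, then C contains the language of lists with every entry in $Q$, and the language of lists with some entry in $Q$.

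## 3. Compilability Classes and Verifiers

A function is *poly-size* if its output length is polynomially bounded in its input length, with numbers written in unary. The next definition is due to CDLS.

**Definition 1 (Compilability)** *A language of pairs $A$ is in* nu-comp-C *if, for some poly-size $h$ and some $A'\in$ C,*

$$\langle x,y\rangle\in A\iff\langle h(x,|y|),y\rangle\in A'.$$

*A language of pairs $B$ is* nu-comp-C-hard *if, for every such $A$, there are poly-size $f_1,f_2$ and a polynomial-time $g$ with*

$$\langle x,y\rangle\in A\iff\langle f_1(x,|y|),\,g(f_2(x,|y|),y)\rangle\in B.$$

*A formalism is in* model-C, *or is* model-C-hard, *if $\{\langle KB,M\rangle\mid M\models_F KB\}$ has the corresponding property. It is* complete *if both hold. The terms* thm-C *and* thm-C-hard *refer in the same way to $\{\langle KB,\varphi\rangle\mid KB\vdash_F\varphi\}$.*

As in CDLS, a reduction witnessing the hardness of a formalism is understood to output well-formed knowledge bases and queries.

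**Lemma 1**

*(a) Let $F$ be in model-C or thm-C, and consider queries whose size is bounded by a fixed polynomial in $|KB|$. There are $S\in$ C, a strictly increasing integer polynomial $q$, and circuits $e_{KB}$ of size polynomial in $|KB|$ with the following property. The circuit $e_{KB}$ maps these queries one-to-one into $\{0,1\}^{q(|KB|)}$, and $KB$ accepts $y$ iff $e_{KB}(y)\in S$.*

*(b) Let $F$ be model-C-hard or thm-C-hard, and let $L\in$ C. For every $N$ there are a knowledge base $b_N$ and a circuit $R_N$, both of size polynomial in $N$, such that $w\in\{0,1\}^N$ is in $L$ iff $b_N$ accepts $R_N(w)$.*

*Proof.* For (a), let $e_{KB}(y)$ be the padded binary code of $\langle h(KB,|y|),y\rangle$. Only polynomially many strings $h(KB,j)$ are needed, and they are wired into the circuit. Let $S$ consist of the padded codes of pairs in $A'$.

For (b), apply hardness to $\{\langle\epsilon,w\rangle\mid w\in L\}$, where $\epsilon$ is the empty string. Take $b_N=f_1(\epsilon,N)$ and $R_N(w)=g(f_2(\epsilon,N),w)$. ∎

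Our two hypotheses are used through a common consequence.

**Definition 2 (Guess-hardness)** *A* verifier *is a circuit $V(y,w)$. It is a verifier for the set $\{y\mid\exists w\ V(y,w)=1\}$. It is an $(s,k)$-verifier if its size is at most $s$ and $|w|\le k$.*

*A language $Q$ is* guess-hard *if for every $c$ there is $\varepsilon>0$ such that, for all large $m$, the set $Q_m$ has no $(m^c,m^\varepsilon)$-verifier.*

**Lemma 2** *Under N, coNP contains a guess-hard language. Under E, both NP and coNP do.*

*Proof.* The first claim is immediate. For the second, let $Q$ and $\varepsilon$ be as in E. Suppose $Q_m$ or its complement has an $(m^c,m^{\varepsilon/2})$-verifier. Trying all guesses gives a circuit for $Q_m$ of size $O(2^{m^{\varepsilon/2}}m^c)$, which is impossible for large $m$. ∎

We also need a standard covering argument.

**Lemma 3** *Let $m\ge1$, $Q\subseteq\{0,1\}^m$, and $0<\eta<1$. Let $\mathcal Y$ be a family of subsets of $Q$. If $Q$ is not a union of at most $\lceil m/\eta\rceil$ members of $\mathcal Y$, then some nonempty $H\subseteq Q$ satisfies $|Y\cap H|\le\eta|H|$ for all $Y\in\mathcal Y$.*

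*Proof.* Otherwise, we can repeatedly cover more than an $\eta$ fraction of the uncovered part of $Q$. After $\lceil m/\eta\rceil$ steps, at most $2^me^{-m}<1$ elements remain. ∎

## 4. Lossless Reductions among KR Formalisms

The first of the following definitions is that of CDLS. The second adds our requirement.

**Definition 3 (Preservation)** *A* model-preserving reduction *from $F_1$ to $F_2$ consists of a poly-size map $f$ between knowledge bases and of circuits $g_{KB}$ of size polynomial in $|KB|$, such that*

$$M\models_{F_1}KB\iff g_{KB}(M)\models_{F_2}f(KB).$$

*A* theorem-preserving reduction *instead satisfies $KB\vdash_{F_1}\varphi$ iff $f(KB)\vdash_{F_2}g_{KB}(\varphi)$, for all $\varphi$ over the letters of $KB$ with $|\varphi|\le|KB|$.*

The bound on $|\varphi|$ is Assumption 1 of CDLS.

**Definition 4 (Losslessness)** *A reduction is* lossless on $KB$ *if $g_{KB}$ is one-to-one on the accepted queries in its domain. It is* injective on $KB$ *if $g_{KB}$ is one-to-one on its whole domain. We omit "on $KB$" when the property holds for every knowledge base.*

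Formulae are compared as strings. We first show why a complexity hypothesis is needed.

**Theorem 1** *If C ⊆ P/poly, there is a model-C-complete formalism to which Propositional Logic has no lossless model-preserving reduction.*

*Proof.* Take the formalism whose only knowledge base is the formula $ok$. It is in model-P.

Let $A$, $h$, and $A'$ be as in Definition 1. Since $A'\in$ P/poly, we can let $f_2(x,n)$ be a polynomial-size circuit that decides $\langle h(x,n),y\rangle\in A'$ for $|y|=n$. Let $f_1$ be constantly $ok$, and let $g$ evaluate the circuit and assign the result to $ok$. This proves hardness.

The formula $a\vee b$ has three models, whereas $ok$ has one. ∎

Hence the lossless version of CDLS Theorem 4 is false for C = P. For any other C it implies C ⊄ P/poly, and therefore NP ⊄ P/poly.

We also cannot ask that $g_{KB}$ be onto the models of $f(KB)$. Adding one unconstrained letter to every knowledge base of a hard formalism preserves hardness and makes every number of models even.

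## 5. Comparing the Space Efficiency of PKR Formalisms without Loss

We attach to each query a list of hard instances whose answers are known, so that the answer to the query is unchanged. If the hardness reduction sent too many such lists to one output, that output would certify the answers of too many hard instances. Every output therefore has exponentially small probability, and hashing removes all collisions.

### 5.1 Spreading the Outputs of a Circuit

Let $P_1,\dots,P_t$ be tables of $r$ strings each. For $J=(j_1,\dots,j_t)\in[r]^t$, write $P[J]=(P_1[j_1],\dots,P_t[j_t])$.

**Lemma 4** *There is an absolute constant $\gamma$ for which the following holds. Let $m,t\ge1$ and $Q\subseteq\{0,1\}^m$. Let $R(a,y_1,\dots,y_t)$ be a circuit of size at most $\rho$, with $y_i\in\{0,1\}^m$. Let $r$ be the power of two with $2\rho<r\le4\rho$. Call a pair $(a,v)$* conclusive *if*

$$R(a,y_1,\dots,y_t)=v\quad\text{implies}\quad y_1,\dots,y_t\in Q.$$

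*If $Q$ has no $(\gamma\rho^3,\,t\log r)$-verifier, then there are tables $P_1,\dots,P_t$, each with $r$ entries from $Q$, such that every conclusive pair satisfies*

$$\Pr_{J\in[r]^t}\big[R(a,P[J])=v\big]\le2^{-t}.$$

*Proof.* Given tables, a position $i$, and a conclusive pair $(a,v)$, define

$$Y(i,a,v)=\{y\mid R(a,P_1[j_1],\dots,y,\dots,P_t[j_t])=v\text{ for some }(j_\ell)_{\ell\ne i}\},$$

where $y$ occupies position $i$. This set is contained in $Q$, and it does not depend on $P_i$.

A verifier for it guesses the indices, looks up the entries, and evaluates $R$. It uses at most $t\log r$ guess bits. Its size is $O(\rho+trm)$, which is at most $\gamma_0\rho^2$ for an absolute constant $\gamma_0$, because $tm\le\rho$.

Let $\mathcal Y$ be the family of all subsets of $Q$ that have a $(\gamma_0\rho^2,t\log r)$-verifier. Verifiers in a disjunction can share their guess bits. So, for a suitable $\gamma$, every union of at most $8m$ members of $\mathcal Y$ has a $(\gamma\rho^3,t\log r)$-verifier. By Lemma 3, there is a nonempty $H\subseteq Q$ in which every member of $\mathcal Y$ has density at most $1/8$.

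Draw all table entries independently and uniformly from $H$. Fix $i$ and a conclusive pair $(a,v)$, and condition on the tables other than $P_i$. Then $Y(i,a,v)$ is a fixed member of $\mathcal Y$. The probability that it contains at least $r/2$ entries of $P_i$ is at most

$$2^r\,8^{-r/2}=2^{-r/2}<2^{-\rho}.$$

The number of triples $(i,a,v)$ is at most $t\,2^{\rho-tm}\le2^\rho$. Hence we can fix tables for which every $Y(i,a,v)$ contains fewer than $r/2$ entries of $P_i$.

If $(a,v)$ is conclusive and $R(a,P[J])=v$, then $P_i[j_i]\in Y(i,a,v)$ for every $i$. At most $(r/2)^t$ vectors $J$ have this property. ∎

The next lemma turns this bound into a one-to-one map. The set $W$ is needed only in Section 6.2, and is empty elsewhere.

**Lemma 5** *Let $F$ be model-C-hard or thm-C-hard. Let $S,Q\in$ C and $Q'\in$ coC. There is a constant $c$ with the following property. For all $n\ge0$, all $m\ge n+2$, and every set $W$ of at most $2^{n+2}$ strings, there are a knowledge base $b$ of $F$ and a circuit $G$, both of size at most $m^c$, such that:*

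1. *For $u\in\{0,1\}^n$, we have $u\in S$ iff $b$ accepts $G(u)$.*
2. *If $Q_m$ has no $(m^c,\,c(n+1)\log m)$-verifier, then on $S_n$ the map $G$ is one-to-one and takes no value in $W$.*
3. *If $Q'_m$ has no such verifier, the same holds on $\{0,1\}^n\setminus S$.*

*Proof.* Let $L$ consist of the triples $\langle u,\bar y,\bar z\rangle$, where $\bar y$ and $\bar z$ are possibly empty lists, such that

$$\big(u\in S\text{ and every entry of }\bar y\text{ is in }Q\big)\ \text{ or }\ \big(\text{some entry of }\bar z\text{ is not in }Q'\big).$$

Then $L\in$ C. Use an encoding whose length depends only on the numbers and lengths of the component strings.

*Parameters.* Let $t=2n+3$. Suppose $\bar y$ and $\bar z$ have $t_1$ and $t_2$ entries of length $m$, where $t_1,t_2\in\{0,t\}$. Lemma 1(b) gives a knowledge base $b$ and a circuit $R$ such that $b$ accepts $R(u,\bar y,\bar z)$ iff $\langle u,\bar y,\bar z\rangle\in L$. For all four choices of $(t_1,t_2)$, both have size at most $\rho=m^d$, where $d$ is a constant.

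Let $r$ be as in Lemma 4. Choose $c$ so that

$$\gamma\rho^3\le m^c\qquad\text{and}\qquad t\log r\le c(n+1)\log m.$$

Take it also large enough that $m^c$ bounds the size of the circuit $G$ below. This is possible because $G$ consists of $R$, at most $2t$ tables of $r$ entries, and an affine map from $n$ bits to at most $2t\log r$ bits.

Now set $t_1=t$ if the premise of item 2 holds, and $t_1=0$ otherwise. Set $t_2$ in the same way from item 3.

*Construction.* If $t_1=t$, apply Lemma 4 to $Q_m$ and the inputs $\bar y$, with $a=(u,\bar z)$. Call the resulting tables $P$. If $t_2=t$, apply it to $Q'_m$ and the inputs $\bar z$, with $a=(u,\bar y)$. Call these tables $P'$.

Let $u\mapsto(J(u),J'(u))$ be a uniformly random affine map over GF(2), with values in $[r]^{t_1}\times[r]^{t_2}$. Its values at two distinct points are independent and uniform. Define

$$G(u)=R\big(u,\,P[J(u)],\,P'[J'(u)]\big).$$

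All entries of $P$ are in $Q$, and all entries of $P'$ are in $Q'$. So item 1 holds for every choice of the affine map.

*Collisions.* Call $u$ *relevant* if $u\in S$ and $t_1=t$, or if $u\notin S$ and $t_2=t$. We claim that for every relevant $u$ and every $v$,

$$\Pr[G(u)=v]\le2^{-t}.\tag{1}$$

Suppose $u\in S$. If $b$ does not accept $v$, the probability is zero. Otherwise, condition on $J'(u)$ and let $\bar z=P'[J'(u)]$. If $R(u,\bar y,\bar z)=v$, the triple is in $L$. As all entries of $\bar z$ are in $Q'$, all entries of $\bar y$ must be in $Q$. Thus $((u,\bar z),v)$ is conclusive, and Lemma 4 gives (1).

Suppose $u\notin S$. If $b$ accepts $v$, the probability is zero. Otherwise, condition on $J(u)$. Every triple with output $v$ is outside $L$, so all entries of its list $\bar z$ are in $Q'$. Lemma 4 again gives (1).

For distinct relevant $u$ and $u'$, the values $G(u)$ and $G(u')$ are independent. By (1), they are equal with probability at most $2^{-t}$. The probability that two relevant inputs collide, or that one is sent into $W$, is therefore at most

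$$\big(2^{2n-1}+2^{2n+2}\big)\,2^{-t}<1.$$

Fix an affine map for which neither happens. ∎

### 5.2 The Main Theorem

**Theorem 2** *Let $F_1$ be in model-C and let $F_2$ be model-C-hard.*

1. *If C contains a guess-hard language, there is a lossless model-preserving reduction from $F_1$ to $F_2$.*
2. *If both C and coC contain guess-hard languages, there is an injective one.*
3. *If coNP ⊆ C and the polynomial hierarchy does not collapse, there is a model-preserving reduction that, for infinitely many $\nu$, is lossless on all knowledge bases of size $\nu$. If also NP ⊆ C, it can be made injective on them.*

*The same holds for theorem-preserving reductions when $F_1$ is in thm-C and $F_2$ is thm-C-hard.*

*Proof.* Apply Lemma 1(a) to $F_1$, obtaining $S$, $q$, and $e_{KB}$. Given $KB$, let $n=q(|KB|)$. We apply Lemma 5 to $F_2$ with some $m$ polynomial in $|KB|$, and set

$$f(KB)=b,\qquad g_{KB}=G\circ e_{KB}.$$

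This is always a reduction in the sense of Definition 3. Since $e_{KB}$ is one-to-one, it remains to choose $Q$, $Q'$, and $m$ so that items 2 and 3 of Lemma 5 apply as needed.

*Parts 1 and 2.* Let $Q\in$ C be guess-hard. Let $Q'=\emptyset$ in part 1, and let $Q'\in$ coC be guess-hard in part 2. Let $c$ be the constant of Lemma 5. Choose $\varepsilon$ and $m_0$ so that, for all $m\ge m_0$, the chosen guess-hard languages have no $(m^c,m^\varepsilon)$-verifier at length $m$, and $c\log m\le m^{\varepsilon/2}$.

Take $m=(n+2)^D$, where the integer $D$ satisfies $D\ge2/\varepsilon$ and $2^D\ge m_0$. Then $m\ge m_0$ and $c(n+1)\log m\le m^\varepsilon$, as required.

*Part 3.* Let $Q=$ UNSAT. Let $Q'=$ UNSAT if NP ⊆ C, and $Q'=\emptyset$ otherwise. By Yap's theorem, UNSAT is not in NP/poly. So there are infinitely many lengths $m$ at which it has no verifier of size $m^c$.

For knowledge bases of size $\nu$, choose such a length in the interval $[q(\nu)+2,\ q(\nu+1)+2)$ if there is one. Otherwise choose $m=q(\nu)+2$. These finite intervals cover all large integers, so the first case occurs for infinitely many $\nu$. ∎

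Together with Lemma 2, this proves every entry of Table 1 except the one for NP under N.

### 5.3 The Class NP under Hypothesis N

For C = NP, the instances attached to a model come from a language in NP. Certificates for them do not contradict N. We therefore use a statistical test that certifies non-membership, following Drucker (2015).

The *overlap* of two distributions is $\operatorname{ov}(\mu,\mu')=\sum_v\min(\mu(v),\mu'(v))$. We use the following known fact.

**Lemma 6** *Let $T(y,w)$ be a circuit of size $s$, and let $\mu_y$ be its output distribution for uniform $w$. For every $y_0$ and every integer $K\ge1$, there is a verifier of size polynomial in $s+K$ that accepts every $y$ with $\operatorname{ov}(\mu_y,\mu_{y_0})=0$ and no $y$ with $\operatorname{ov}(\mu_y,\mu_{y_0})\ge1/K$.*

*Proof.* Use the protocol of Goldreich, Micali, and Wigderson (1991) for graph non-isomorphism. Draw $4K$ independent samples, each from a secretly and uniformly chosen one of the two distributions. Ask the prover to name all the choices. With overlap zero, the prover can always succeed. With overlap at least $1/K$, it succeeds with probability at most $(1-1/(2K))^{4K}<1/3$.

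Constant-round private-coin protocols, including those for promise problems, can be converted into two-message Arthur–Merlin protocols with polynomial overhead (Goldwasser & Sipser, 1986; Babai & Moran, 1988). Reduce the error below $2^{-|y|}$ and fix the public coins. ∎

**Theorem 3** *Assume N. Let $F_1$ be in model-NP, let $F_2$ be model-NP-hard, and let $p$ be a polynomial with positive integer values. There is a model-preserving reduction from $F_1$ to $F_2$ such that, for every $KB$, at most a fraction $1/p(|KB|)$ of the models share their image with another interpretation. The analogous statement holds for theorem-preserving reductions and thm-NP.*

*Proof.* Let $Q\in$ NP be the complement of the language in N. Take $S$, $q$, and $e_{KB}$ from Lemma 1(a), and set

$$n=q(|KB|),\quad K=2p(|KB|),\quad\delta=1/K,\quad k=n+\lceil\log K\rceil,\quad t=8k.$$

Let $m\ge n+K$; its value is fixed below. Apply Lemma 1(b) to the NP language of pairs $\langle u,\bar y\rangle$ with $u\in S$ and all entries of $\bar y$ in $Q$. For $u\in\{0,1\}^n$ and $t$ entries of length $m$, we obtain a knowledge base $b$ and a circuit $R(u,\bar y)$. The size of $b$ and the size $\rho$ of $R$ are polynomial in $m$. Let $r$ be the power of two with $4K\rho<r\le8K\rho$.

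*Choice of the tables.* Consider $t$ tables with $r$ entries from $Q_m$ each. For $u\in S_n$, let $\mu^{u,i}_y$ be the output distribution of $R(u,\cdot)$ when position $i$ holds $y$ and the other positions hold independent random entries of their tables. For $y_0\in Q_m$, define

$$Y(i,u,y_0)=\{y\mid\operatorname{ov}(\mu^{u,i}_y,\mu^{u,i}_{y_0})\ge\delta/4\}.$$

This set does not depend on $P_i$. If $y\notin Q$, the overlap is zero, since $b$ accepts every output for $y_0$ and none for $y$. By Lemma 6, some verifier accepts all $y\notin Q$ and no element of $Y(i,u,y_0)$. Its size has a bound $s$ that is polynomial in $m$ and independent of the contents of the tables.

Let $\mathcal Y$ consist of the subsets of $Q_m$ whose complement in $\{0,1\}^m$ has a verifier of size at most $s$. Every $Y(i,u,y_0)$ is contained in a member of $\mathcal Y$.

Suppose $Q_m$ were a union of at most $32Km$ members of $\mathcal Y$. The conjunction of their verifiers, with separate guess bits, would be a verifier for the complement of $Q_m$. Its size would be at most $m^c$, for a constant $c$ valid for all $KB$ and all $m\ge n+K$. By N, this is impossible once $m$ exceeds a constant $m_0$. Fix $m=n+K+m_0$. Lemma 3 now gives a nonempty $H\subseteq Q_m$ in which every member of $\mathcal Y$ has density at most $\delta/32$.

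Draw all entries independently and uniformly from $H$, and let $\ell=\lceil\delta r/4\rceil>\rho$. Conditioned on the other tables, the probability that at least $\ell$ entries of $P_i$ lie in $Y(i,u,y_0)$ is at most

$$\binom r\ell(\delta/32)^\ell\le(e/8)^\ell<2^{-\rho}.$$

There are at most $t\,2^{n+m}\le2^\rho$ triples $(i,u,y_0)$. So we can fix tables such that

$$\text{fewer than }\delta r/4\text{ entries of }P_i\text{ lie in any }Y(i,u,y_0).\tag{2}$$

*Heavy outputs are rare.* Fix $u\in S_n$, and let $\mu$ be the distribution of $R(u,P[J])$ for uniform $J$. Call $v$ *heavy for $u$* if $\mu(v)>2^{-k}$. We show that the heavy values have total probability at most $\delta$.

For $v$ in the support of $\mu$, let $\pi_{i,v}$ be the distribution of $j_i$ given the output $v$. Let $\tau_{i,v}$ be its total variation distance from uniform. If $v$ is heavy, then $J$ given $v$ is uniform on more than $2^{-k}r^t$ vectors. By subadditivity of entropy, the entropies of $\pi_{1,v},\dots,\pi_{t,v}$ sum to at least $t\log r-k$. Pinsker's inequality and concavity then give

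$$\frac1t\sum_i\tau_{i,v}\le\sqrt{\frac{k}{2t}}=\frac14.\tag{3}$$

By Bayes' rule, $\mu^{u,i}_{P_i[j]}(v)=r\,\pi_{i,v}(j)\,\mu(v)$. Writing $x^+=\max(x,0)$, we also have

$$\min\big(\pi_{i,v}(j),\pi_{i,v}(j')\big)\ge\tfrac1r-\big(\tfrac1r-\pi_{i,v}(j)\big)^+-\big(\tfrac1r-\pi_{i,v}(j')\big)^+.$$

Summing over $j$, $j'$, and the heavy values yields

$$\frac1{r^2}\sum_{j,j'}\operatorname{ov}\big(\mu^{u,i}_{P_i[j]},\mu^{u,i}_{P_i[j']}\big)\ge\sum_{v\text{ heavy}}\mu(v)\,(1-2\tau_{i,v}).$$

Suppose the heavy values had total probability above $\delta$. Averaging over $i$ and using (3), we would find $i$ and $j'$ for which the average overlap over $j$ exceeds $\delta/2$. Overlaps are at most one, so at least $\delta r/4$ indices $j$ would have overlap at least $\delta/4$. This contradicts (2) with $y_0=P_i[j']$.

*Hashing.* Let $G(u)=R(u,P[J(u)])$ for a uniformly random affine map $J$. Then $b$ accepts $G(u)$ iff $u\in S$.

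Fix $u\in S_n$. The value $G(u)$ is heavy for $u$ with probability at most $\delta$. For each $u'\ne u$, pairwise independence shows that $G(u)$ equals $G(u')$ without being heavy for $u$ with probability at most $2^{-k}$. Thus $u$ takes part in a collision with probability at most

$$\delta+2^{n-k}\le1/p(|KB|).$$

By averaging, some affine map attains this bound on the fraction of accepted queries $y$ for which $e_{KB}(y)$ collides. Fix this map, and set $f(KB)=b$ and $g_{KB}=G\circ e_{KB}$. ∎

### 5.4 Queries of Any Length

Say that a formalism *reasons by models* if $KB\vdash\varphi$ means that $\varphi$ is true under every assignment that extends a model of $KB$. Propositional Logic, circumscription, and skeptical default logic are examples, provided letters foreign to the knowledge base are left unconstrained. For these formalisms, a short argument gives more than Definition 3 asks, with no complexity hypothesis.

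**Theorem 4** *Let $F_1$ be in thm-C, let $F_2$ be thm-C-hard, and suppose both reason by models. There are a poly-size map $f$ and propositional formulae $\psi_{KB}$ of polynomial size such that, for every $\varphi$ over the letters of $KB$, of any length,*

$$KB\vdash_{F_1}\varphi\iff f(KB)\vdash_{F_2}\psi_{KB}\to\varphi'.$$

*Here $\varphi'$ results from replacing the letters of $KB$ by fixed new copies.*

*Proof.* Let $\kappa_M$ be the clause over the letters of $KB$ that is falsified only by $M$. Then $M$ is a model of $KB$ iff $KB\nvdash_{F_1}\kappa_M$. Apply the two parts of Lemma 1 to these clauses. We obtain a knowledge base $b$ and a circuit $T$, both of polynomial size, such that

$$M\models_{F_1}KB\iff b\nvdash_{F_2}T(M).$$

Build a polynomial-size circuit $V(M,I,U)$ that computes the formula $T(M)$ and evaluates it. Letters of $b$ take their values from $I$, and the $j$-th distinct other letter takes the value $U_j$. The circuit outputs 1 iff the formula is false. Thus $M$ is a model of $KB$ iff $V(M,I,U)=1$ for some $U$ and some model $I$ of $b$.

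Let $\psi_{KB}$ state that every gate of $V$ has the correct value and that the output is 1. It uses the letters of $b$ for $I$, the new copies for $M$, and further new letters for $U$ and the gates.

An extension of a model of $b$ falsifies $\psi_{KB}\to\varphi'$ iff it satisfies $\psi_{KB}$ and falsifies $\varphi'$. Such an extension exists iff some model of $KB$ falsifies $\varphi$. Take $f(KB)=b$. ∎

## 6. Applications

### 6.1 Complete Formalisms

For a complete target, our hypotheses make the lossless notion of reduction equivalent to the original one.

**Theorem 5** *Assume either that N holds and coNP ⊆ C, or that E holds and C contains NP or coNP. Let $F_2$ be model-C-complete. For every formalism $F_1$ with a model relation, the following are equivalent:*

1. *$F_1$ is in model-C.*
2. *$F_1$ has a lossless model-preserving reduction to $F_2$.*
3. *$F_1$ has a model-preserving reduction to $F_2$.*

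*Proof.* Lemma 2 and Theorem 2 show that 1 implies 2. Clearly 2 implies 3.

Assume 3, and let $h$ and $A'$ witness that $F_2$ is in model-C. Preprocess $KB$ into the circuit $g_{KB}$ and the string $h(f(KB),\ell)$, where $\ell$ is the number of letters of $f(KB)$. Checking a model then consists of evaluating the circuit and testing one pair for membership in $A'$. This problem is in C. ∎

CDLS show that circumscription and skeptical belief revision are model-coNP-complete, and that skeptical default logic is model-$\Sigma_2^p$-complete. Under N or E, each of them therefore has a lossless reduction to every fragment of itself that remains hard for its class. This holds even if the fragment offers no way of adding letters.

### 6.2 Hard Sets

**Theorem 6** *Assume one of the following:*

- *E holds, and C is NP or coNP.*
- *N or E holds, and C is PSPACE or one of $\Delta_k^p,\Sigma_k^p,\Pi_k^p$ with $k\ge2$.*

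*Then every set that is C-hard under many-one P/poly reductions is C-hard under one-to-one, length-increasing P/poly reductions.*

*Proof.* Let $A$ be such a set and let $S\in$ C. The proof of Lemma 5 uses the formalism only through Lemma 1(b). That statement holds for $A$ when "$b_N$ accepts $v$" is read as $v\in A$. The closure properties of Section 2 also hold for PSPACE.

By Lemma 2, both C and coC contain guess-hard languages. Choose $m$ as in the proof of Theorem 2, part 2.

Define the reduction on $\{0,1\}^n$ by induction on $n$. Let $W$ contain all strings of length at most $n$ and all images of shorter inputs. Then $|W|<2^{n+1}+2^n$, so Lemma 5 applies. It gives a polynomial-size circuit that is correct and one-to-one on $\{0,1\}^n$ and avoids $W$. Together, these circuits compute a one-to-one, length-increasing reduction from $S$ to $A$. ∎

For NP under E, this adds injectivity to Theorem 3.1 of Gu et al. (2010), with the same hypothesis. It also reaches the conclusion of Agrawal and Watanabe (2009) from a hypothesis that is not known to imply the existence of one-way functions.

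## 7. Related Work and Conclusions

Several ingredients come from earlier work:

- Randomizing a reduction and then removing collisions by pairwise independent hashing is the approach of Agrawal (2002) and of Agrawal and Watanabe (2009).
- Gu et al. (2010) attach worst-case hard instances to an input in order to force long outputs.
- Using an output to certify many instances, together with greedy covering, is due to Fortnow and Santhanam (2011). Buhrman and Hitchcock (2008) applied it to the density of hard sets.
- The set $H$ in Lemma 3 is a simple one-sided analogue of the hard-core sets of Impagliazzo (1995).
- Section 5.3 adapts Drucker's (2015) argument against AND-compression.

Compression lower bounds, including the recent ones of Fomin and Golovach (2026), show that a reduction must have many outputs. Our purpose needs more: every output must be exponentially unlikely, for every query, under one distribution that a small circuit can sample. Lemma 4 provides this by drawing a separate table for each position.

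We have shown that, under N, the translations of CDLS need not merge any models at any level containing coNP. Under E, they need not merge any interpretations at any level containing NP or coNP.

The result has limits. The target knowledge base may have models outside the image of the translation; in our construction it depends only on the size of the source. We do not show that the translation can be inverted by small circuits. We also leave open whether N suffices for a fully lossless reduction when C = NP.

## References

Agrawal, M. (2002). Pseudo-random generators and structure of complete degrees. *Proc. 17th IEEE Conference on Computational Complexity*, 139–147.

Agrawal, M., & Watanabe, O. (2009). One-way functions and the Berman-Hartmanis conjecture. *Proc. 24th IEEE Conference on Computational Complexity*, 194–202.

Babai, L., & Moran, S. (1988). Arthur-Merlin games: A randomized proof system, and a hierarchy of complexity classes. *Journal of Computer and System Sciences*, 36.

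Berman, L., & Hartmanis, J. (1977). On isomorphisms and density of NP and other complete sets. *SIAM Journal on Computing*, 6, 305–322.

Buhrman, H., & Hitchcock, J. M. (2008). NP-hard sets are exponentially dense unless coNP ⊆ NP/poly. *Proc. 23rd IEEE Conference on Computational Complexity*, 1–7.

Cadoli, M., Donini, F. M., Liberatore, P., & Schaerf, M. (2000). Space efficiency of propositional knowledge representation formalisms. *Journal of Artificial Intelligence Research*, 13, 1–31. arXiv:1106.0233.

Drucker, A. (2015). New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 44.

Fomin, F. V., & Golovach, P. A. (2026). Kernelization lower bounds under NP ≠ coNP. arXiv:2612.25558.

Fortnow, L., & Santhanam, R. (2011). Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences*, 77.

Gogic, G., Kautz, H., Papadimitriou, C., & Selman, B. (1995). The comparative linguistics of knowledge representation. *Proc. IJCAI'95*.

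Goldreich, O., Micali, S., & Wigderson, A. (1991). Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 38.

Goldwasser, S., & Sipser, M. (1986). Private coins versus public coins in interactive proof systems. *Proc. STOC'86*.

Gu, X., Hitchcock, J. M., & Pavan, A. (2010). Collapsing and separating completeness notions under average-case and worst-case hypotheses. *Proc. STACS 2010*. arXiv:1001.0117.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *Proc. FOCS'95*, 538–545.

Liberatore, P. (2007). Bijective faithful translations among default logics. arXiv:0707.3781.

Yap, C. K. (1983). Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 26.
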